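\documentclass[runningheads]{llncs}
\usepackage[ruled,vlined,linesnumbered]{algorithm2e}
\usepackage{amsmath,amssymb}

\newcommand{\OPT}{\mathit{OPT}}
\newcommand{\OO}{\mathcal{O}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\down}{\operatorname{down}}
\newcommand{\up}{\operatorname{up}}
\newcommand{\lo}[1]{\underline{#1}}
\newcommand{\hi}[1]{\overline{#1}}

\begin{document}

\title{Nonparametric change point detection in polylogarithmic time and square-root space}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Nonparametric change point detection in polylogarithmic time}
\institute{}
\maketitle

\begin{abstract}
A change detector often has to run on a stream for which no parametric model is known. A natural statistic in this setting binarizes the stream at a threshold and maximizes the Bernoulli likelihood ratio over all splits and all thresholds. After $n$ entries there are about $n^2$ such pairs, and existing fast detectors fix the windows or the thresholds in advance. We give a deterministic algorithm that maintains a $(1-\epsilon)$ approximation of the full statistic, on every real-valued stream and after every entry, in amortized time polynomial in $\epsilon^{-1}\log n$. Up to factors of the same kind it uses $\min(K,\sqrt n)$ space, where $K$ is the number of distinct values. We prove that $\Omega(\min(K,\sqrt n))$ bits are needed for any constant approximation factor, even with randomization, and that the exact statistic needs linear space. The algorithm and the matching lower bound also apply to the CUSUM Kolmogorov--Smirnov statistic. For binary streams and fixed $\epsilon$, the space drops from $\OO(n^{2/3})$ to $\OO(\log n)$, which answers a question of Tatti.
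\end{abstract}

\section{Introduction}

Systems that watch a stream of measurements, such as latencies, sensor readings or the losses of a deployed model, need to notice when the distribution changes. Usually it is not known which parametric family describes the data, nor whether the change will show in the centre of the distribution or in a tail. The test is repeated after every entry, so it must also be cheap.

For binary streams there is a standard test. It compares the likelihood of one Bernoulli model with that of two Bernoulli models separated by the best split. Tatti~\cite{tatti} showed how to approximate this statistic within a factor $1-\epsilon$ on every stream, using $\OO(\epsilon^{-1}\log^2 n)$ time per entry and $\OO(n^{2/3})$ space. He left two questions open: whether the space can be reduced while keeping the guarantee, and whether such a guarantee is possible for integer or real data.

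In this paper we study real-valued streams without assuming a model. Each threshold turns the stream into a binary one, and any two different distributions differ at some threshold. We therefore maximize the likelihood ratio over both the split and the threshold. This is the change point form of the Berk--Jones statistic~\cite{berk}. The difficulty is that there are about $n^2$ pairs, and a new entry affects all their scores. We know of no earlier algorithm that approximates this statistic within a constant factor using sublinear time per entry, or sublinear space. Indeed, Moen~\cite{moen} lists tests based on order statistics, including the Kolmogorov--Smirnov test, among those that require storing the whole stream.

Our main result is that all thresholds together can be monitored in polylogarithmic time per entry and roughly $\sqrt n$ space, with the same $(1-\epsilon)$ guarantee as in the binary case. For fixed $\epsilon$, this space is optimal up to logarithmic factors.

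The algorithm rests on a balance between precision and delay. Let $d$ be the difference between the observed and the expected count at the optimal pair. Optimality forces the relevant weighted counts to be $\OO(d^2)$. It is then enough to know them to relative precision about $\epsilon/d$, and at this precision only about $d$ thresholds can be told apart. On the other hand, a new entry changes $d$ by at most one, so an answer stays good for about $\epsilon d$ steps. Thus the cost of a search and the lifetime of its result are both proportional to $d$. Since $d$ is unknown, we run one periodic search for each power of two. To avoid enumerating the splits, we group them into a logarithmic number of buckets. Each bucket remembers its best splits, for all thresholds at once, in two monotone step functions.

Section~\ref{sec:prel} defines the problem and states the main theorem. Section~\ref{sec:dev} studies the optimal pair. The summary is built in Section~\ref{sec:sum} and searched in Section~\ref{sec:search}. The lower bounds are in Section~\ref{sec:lower}. Earlier work is discussed in Section~\ref{sec:related}, and Section~\ref{sec:concl} concludes.

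\section{Preliminaries and problem definition}\label{sec:prel}

Let $x_1,x_2,\ldots$ be a stream of real numbers. For a set of indices $I$ and a threshold $z$, let $N_I(z)$ be the number of $i\in I$ with $x_i\le z$. We write $(l,r]=\{l+1,\ldots,r\}$ and $N_t=N_{(0,t]}$. The maximal Bernoulli log-likelihood of $a$ ones and $b$ zeros is
\[
\ell(a,b)=a\log\frac{a}{a+b}+b\log\frac{b}{a+b},
\]
where logarithms are natural and $0\log 0=0$.

Suppose that we have seen $n\ge2$ entries. Given a split $0<t<n$ and a threshold $z$, put $a=N_t(z)$ and $u=N_n(z)$. The \emph{score} of the pair is
\[
q_n(t,z)=\ell(a,\,t-a)+\ell(u-a,\,n-t-u+a)-\ell(u,\,n-u).
\]
Let $\OPT_n=\max_{t,z}q_n(t,z)$. For a binary stream this is the optimum of the problem \textsc{Change} in~\cite{tatti}.

\begin{problem}[\textsc{RealChange}]
Given $0<\epsilon<1$, report after each entry $x_n$ a split $t$, a threshold $z$ and a number $v$ such that
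\[
(1-\epsilon)\,\OPT_n\le v\le q_n(t,z).
\]
\end{problem}

The score does not change if we swap zeros and ones, so the rules $x\ge z$ give the same optimum as the rules $x\le z$. We accept either form as an answer. We will run two copies of our algorithm, one for each order of the real line, and report the larger $v$. In the analysis we may then assume that \emph{the optimal threshold has $u\le n/2$}.

We measure space in words. A word holds a stream entry or a number with $\OO(\log n)$ bits. Entries are only compared with each other. Arithmetic operations, square roots and logarithms take unit time.

\begin{theorem}\label{thm:main}
Let $\delta=c\,\epsilon/\log(2/\epsilon)$, where $c>0$ is a small absolute constant. There is a deterministic one-pass algorithm for \textsc{RealChange} that uses $\OO(\delta^{-4}\log^5 n)$ amortized time per entry and
\[
\OO\bigl(\delta^{-1}\log n\cdot\min(K,\ \delta^{-1}\sqrt n\log^2 n)\bigr)
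\]
words, where $K$ is the number of distinct values seen. If $K$ is constant, then both time and space are $\OO(\delta^{-1}\log n)$. Neither $n$ nor $K$ needs to be known in advance.
\end{theorem}

To detect a change, we raise an alarm once $v$ exceeds a level $\sigma_n$. On every stream, this happens no earlier than the alarm of the exact test at level $\sigma_n$, and no later than its alarm at level $\sigma_n/(1-\epsilon)$. The reported values depend only on the order of the entries. Hence one calibration of $\sigma_n$ serves all i.i.d.\ streams with a continuous distribution.

\section{Bounding the optimal deviation}\label{sec:dev}

We begin by writing the score in terms of one signed quantity.

\begin{definition}
The \emph{deviation} of a pair is $D_n(t,z)=N_t(z)-tN_n(z)/n$, for $0\le t\le n$. The \emph{width} of a split is $w(t)=\min(t,n-t)$.
\end{definition}

A pair divides the entries into a $2\times2$ table with margins $t$, $n-t$, $u$ and $n-u$. The \emph{expected count} of a cell is the product of its two margins divided by $n$. Each observed count differs from the expected one by $\pm D$, where $D=D_n(t,z)$. Both counts lie between $0$ and either margin of the cell. Also, one more entry changes $N_n(z)/n$ by at most $1/n$. Therefore
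\begin{equation}\label{eq:basic}
|D|\le\min(t,\,n-t,\,u,\,n-u)
\quad\text{and}\quad
|D_{n+1}(t,z)-D_n(t,z)|\le1 .
\end{equation}

Let $\varphi(x)=(1+x)\log(1+x)-x$ for $x\ge-1$, and let $H(e,d)=e\,\varphi(d/e)$ for $e>0$ and $d\ge-e$. Define
\[
\Psi(t,t',u,u',n;d)=H\bigl(\tfrac{tu}{n},d\bigr)+H\bigl(\tfrac{t'u'}{n},d\bigr)+H\bigl(\tfrac{tu'}{n},-d\bigr)+H\bigl(\tfrac{t'u}{n},-d\bigr).
\]
The score is the sum of $o\log(o/e)$ over the four cells, where $o$ is the observed and $e$ the expected count. The differences $o-e$ sum to zero, so for $0<u<n$,
\begin{equation}\label{eq:psi}
q_n(t,z)=\Psi(t,\,n-t,\,u,\,n-u,\,n;\,D).
\end{equation}

We need the following elementary facts, proved in the Appendix.

\begin{lemma}\label{lem:phi}
\begin{enumerate}
\item[(a)] $H(e,d)$ is nonincreasing in $e$. It is strictly convex in $d$, with minimum $0$ at $d=0$.
\item[(b)] We have $\varphi(x)\le x^2/2$ for $x\ge0$, and $x^2/2\le\varphi(-x)\le3\varphi(x)$ for $0\le x\le1$.
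\item[(c)] For $0<\gamma\le1$ we have $\varphi((1-\gamma)x)\ge\bigl(1-2\gamma(1+\log\tfrac1\gamma)\bigr)\varphi(x)$.
\end{enumerate}
\end{lemma}

Let $e$ be the smallest expected count. Two cells deviate by $|D|$ and two by $-|D|$, so (a) and (b) give
\begin{equation}\label{eq:sandwich}
H(e,|D|)\le q_n(t,z)\le 8H(e,|D|)\le 4D^2/e .
\end{equation}

The next proposition contains everything that we need to know about an optimal split.

\begin{proposition}\label{prop:opt}
Let $z$ be a threshold with $1\le u\le n/2$, and let $t^*$ maximize $q_n(\cdot,z)$. Put $w=w(t^*)$, $e=wu/n$ and $d=|D_n(t^*,z)|$. Then $e\le120d^2$ and $d\ge1/120$. Moreover,
\begin{equation}\label{eq:others}
|D_n(t,z)|\le 8d\,\max\bigl(1,\,w(t)/w\bigr)\quad\text{for every } 0\le t\le n .
\end{equation}
\end{proposition}

\begin{proof}
Note that $e$ is the smallest expected count of $(t^*,z)$. Consider the split $t_0=\lceil n/(4u)\rceil$. We have $1/4\le t_0u/n\le3/4$, and $N_{t_0}(z)$ is an integer. Hence $|D_n(t_0,z)|\ge1/4$. By Eq.~\ref{eq:sandwich},
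\[
4d^2/e\ge q_n(t^*,z)\ge q_n(t_0,z)\ge H(3/4,1/4)>1/30,
\]
which is the first claim. If $d<1/120$, then $0<e\le120d^2<d$. In that case neither $e-d$ nor $e+d$ is a nonnegative integer, although one of them is an observed count. This proves the second claim.

Eq.~\ref{eq:others} is trivial for $t=0$ and $t=n$. Otherwise let $\lambda=\max(1,w(t)/w)$. The smallest expected count of $(t,z)$ is at most $\lambda e$. Hence
\[
H(\lambda e,|D_n(t,z)|)\le q_n(t,z)\le q_n(t^*,z)\le8H(e,d)\le H(\lambda e,8\lambda d).
\]
The last step uses $H(\lambda e,\lambda d)=\lambda H(e,d)$ and convexity. Since $H(\lambda e,\cdot)$ is increasing on nonnegative numbers, Eq.~\ref{eq:others} follows.\qed
\end{proof}

\section{Summarizing the stream}\label{sec:sum}

Proposition~\ref{prop:opt} suggests that a count $y$ may be stored with an error of about $\delta\sqrt y$. In this section we build a summary with this accuracy.

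\subsubsection{Buckets.}
A \emph{block} is an index set $B=(l,r]$ of the form $(i2^j,(i+1)2^j]$.

\begin{definition}
A block $B=(l,r]$ is \emph{admissible} at time $n$ if $r\le n$, and either $|B|=1$ or $|B|\le\delta\min(l,n-r)$. The \emph{buckets} at time $n$ are the maximal admissible blocks.
\end{definition}

The halves of an admissible block are admissible, and an admissible block stays admissible. So the buckets partition $(0,n]$, and they change only by the arrival of a singleton and by merges of two halves. The parent of a bucket of length $2^j$ is not admissible, so the bucket is within distance $\OO(2^j/\delta)$ of an end of the stream. Hence there are $\OO(\delta^{-1}\log n)$ buckets.

We call the block $(2^k,2^{k+1}]$ the $k$th \emph{epoch}. Every bucket other than $(0,1]$ lies within one epoch.

\subsubsection{Rounding.}
By a \emph{step function} we mean a nonnegative, nondecreasing, right-continuous, piecewise constant function of $z$ whose breakpoints are stream entries. We store it as a sorted array of pieces, and a piece may carry a label. When step functions are combined, the pieces of the result are the common refinement of their pieces.

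We measure errors by $\dist(a,b)=|\sqrt a-\sqrt b|$. The Euclidean triangle inequality, applied to the vectors $(\sqrt{a_i})$ and $(\sqrt{b_i})$, gives
\begin{equation}\label{eq:mink}
\dist\Bigl(\sum_i a_i,\sum_i b_i\Bigr)^2\le\sum_i\dist(a_i,b_i)^2 .
\end{equation}

Given a step function $F$ and $\eta>0$, group together the pieces with the same value of $\lfloor\sqrt F/\eta\rfloor$. The function $\down(F,\eta)$ replaces each group by one piece, with the value and the label of the first piece of the group. The function $\up(F,\eta)$ uses the last piece instead. Then $\down(F,\eta)\le F\le\up(F,\eta)$. Both functions are within distance $\eta$ of $F$ at every $z$, and they have at most $1+\sqrt{\max F}/\eta$ pieces.

\subsubsection{Counts and envelopes.}
A bucket $B$ stores step functions $\lo N_B$ and $\hi N_B$ that bound $N_B$ from below and from above. For a union $U$ of buckets, $\lo N_U$ and $\hi N_U$ denote the corresponding sums.

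These counts say nothing about the splits inside a bucket. To compare those splits we use a fixed estimate of the distribution. At time $p=2^k$ we compute, and then keep unchanged, the \emph{baseline} of the $k$th epoch,
\[
s=\down\bigl(\lo N_{(0,p]},\delta\bigr)/p .
\]
Its values lie in $[0,1]$. For the bucket $(0,1]$ we set $s=0$. Given a bucket $B=(l,r]$ with baseline $s$, and $t\in B$, define
\[
f_B(t,z)=N_{(l,t]}(z)+(r-t)\,s(z).
\]
This is the count of the bucket when its entries after $t$ are replaced by their baseline expectation. We will see that, at the optimal threshold, $f_B(t,z)$ is nearly the deviation plus a term that does not depend on $t$. Unlike the deviation, it is nondecreasing in $z$, so it can be rounded.

The bucket stores two \emph{envelopes}, $\lo g_B$ and $\hi g_B$. The first is a lower estimate of $\max_t f_B(t,\cdot)$ and the second is an upper estimate of $\min_t f_B(t,\cdot)$. Their pieces are labelled with splits in $B$, and we write $\lo t_B(z)$ and $\hi t_B(z)$ for the labels at $z$.

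For a singleton $B=\{r\}$, all four functions equal $N_B$ and all labels are $r$. Longer buckets are built by Algorithm~\ref{alg:merge}. There, a piece of a maximum or a minimum takes its label from the envelope in the winning term.

\begin{algorithm}[t]
\caption{\textsc{Merge}$(L,R)$, builds the block $B=L\cup R$ of length $2^j$ in epoch $k$, with baseline $s$, from its left and right halves.}
\label{alg:merge}
$\eta_j\leftarrow\delta\,2^{(j-k)/2}/(k+1)^2$;\quad $\eta\leftarrow\delta/(k+1)$\;
$\lo N_B\leftarrow\down(\lo N_L+\lo N_R,\ \eta_j)$\;
$\hi N_B\leftarrow\up(\hi N_L+\hi N_R,\ \eta_j)$\;
$\lo g_B\leftarrow\down\bigl(\max(\lo g_L+|R|s,\ \lo N_L+\lo g_R),\ \eta\bigr)$\;
$\hi g_B\leftarrow\up\bigl(\min(\hi g_L+|R|s,\ \hi N_L+\hi g_R),\ \eta\bigr)$\;
discard $L$ and $R$\;
\end{algorithm}

\begin{proposition}\label{prop:counts}
For every union $U$ of buckets, $\lo N_U\le N_U\le\hi N_U$, and both bounds are within distance $\delta$ of $N_U$ at every $z$. If $s$ is the baseline computed at time $p$, then $\dist(p\,s(z),N_p(z))\le2\delta$.
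\end{proposition}

\begin{proof}
The inequalities are immediate. We claim that a bucket of length $2^j$ in epoch $k$ has error at most $j\eta_j$. This holds for $j=0$. For $j>0$, Eq.~\ref{eq:mink} bounds the error before rounding by $\sqrt2\,(j-1)\eta_{j-1}=(j-1)\eta_j$, and rounding adds at most $\eta_j$.

Since $j\le k$, the squared error of $B$ is at most $\delta^2|B|2^{-k}/(k+1)^2$. The buckets of epoch $k$ have total length at most $2^k$, and the first two entries are stored exactly. By Eq.~\ref{eq:mink}, the squared error of $U$ is at most $\sum_{k\ge1}\delta^2/(k+1)^2\le\delta^2$. The baseline is rounded once more, which adds $\delta$.\qed
\end{proof}

\begin{proposition}\label{prop:env}
For every bucket $B$ and threshold $z$,
\begin{equation}\label{eq:witness}
\lo g_B(z)\le f_B(\lo t_B(z),z)\quad\text{and}\quad\hi g_B(z)\ge f_B(\hi t_B(z),z).
\end{equation}
Moreover, $\lo g_B(z)$ is within distance $2\delta$ of $\max_{t\in B}f_B(t,z)$, and $\hi g_B(z)$ is within distance $2\delta$ of $\min_{t\in B}f_B(t,z)$.
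\end{proposition}

\begin{proof}
We use induction over the merges. Singletons are exact. The halves of $B$ share the baseline, so
\[
f_B(t,z)=
\begin{cases}
f_L(t,z)+|R|\,s(z)&\text{if } t\in L,\\
N_L(z)+f_R(t,z)&\text{if } t\in R.
\end{cases}
\]
Hence Eq.~\ref{eq:witness} holds before rounding. Now $f_B(t,\cdot)$ is nondecreasing for each $t$. A lower bound that is valid on the first piece of a group is thus valid on the whole group. So is an upper bound that is valid on the last piece. This proves Eq.~\ref{eq:witness}.

Suppose that the envelopes of the halves have error at most $E$. By the previous proof, the count of $L$ has error at most $\eta$. By Eq.~\ref{eq:mink}, each term in the maximum or the minimum has error at most $E+\eta$, and so do the maximum and the minimum themselves. Rounding adds $\eta$. A bucket of length $2^j$ therefore has error at most $2j\eta\le2\delta$.\qed
\end{proof}

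\begin{proposition}\label{prop:cost}
The summary consists of $\OO(\delta^{-1}\log n)$ step functions, each with $\OO(\min(K,\delta^{-1}\sqrt n\log^2n))$ pieces. It can be maintained in $\OO(\delta^{-1}\log^3n)$ amortized time.
\end{proposition}

\begin{proof}
There are four functions per bucket and one per epoch. Each has at most $K+1$ pieces. The functions of a bucket $B$ are bounded by $|B|$. Hence a count has at most $1+\delta^{-1}2^{k/2}(k+1)^2$ pieces, and an envelope has at most $1+\delta^{-1}\sqrt{|B|}(k+1)$. A baseline has at most $1+\delta^{-1}2^{k/2}$ pieces.

A count of $B$ also has at most $|B|+1$ pieces, so it is computed in $\OO(|B|)$ time. For the same reason, the baseline at time $p$ takes $\OO(p\log 2p)$ time.

When computing an envelope we do not scan $s$, which may be much longer than $B$. The function $G$ to be rounded is monotone, and it can be evaluated in $\OO(\log n)$ time from four arrays. Given the start of a group, a binary search in each array finds the first breakpoint at which $\lfloor\sqrt G/\eta\rfloor$ increases. The smallest of these starts the next group, and its predecessors in the arrays determine the last piece of the current group. This takes $\OO(\log^2n)$ time per group.

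A merge of length $2^j$ thus costs $\OO(2^j+\delta^{-1}2^{j/2}\log^3n)$, and there are at most $n/2^j$ of them. The sum over $j$ is $\OO(n\delta^{-1}\log^3n)$. The merges that are due are found by one scan of the buckets per entry.\qed
\end{proof}

\section{Selecting thresholds}\label{sec:search}

Reading the whole summary after each entry would take about $\sqrt n$ time. Instead, for each power of two $h$, we read it coarsely once every $h$ steps.

Consider a search with period $h$ at time $m$. Let $\rho=\delta^2/h$. For each stored step function $F$, including the baselines, take the breakpoints at which $\lfloor\rho^{-1}\log F\rfloor$ changes, with $\log0=-\infty$. Let $Z$ be the set of all these breakpoints. The search examines only the thresholds in $Z$.

Fix $z\in Z$ and a bucket $B=(l,r]$ with baseline $s$. Write $A=N_{(0,l]}$ and $C=N_{(l,m]}$, and let $\lo A,\hi A,\lo C,\hi C$ be their bounds from Proposition~\ref{prop:counts}. For $t\in B$ we have
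\begin{equation}\label{eq:decomp}
D_m(t,z)=\bigl(1-\tfrac tm\bigr)A(z)-\tfrac tm\,C(z)+f_B(t,z)-(r-t)s(z).
\end{equation}
This leads to two estimates, one for each envelope:
\begin{align*}
\lo D&=\bigl(1-\tfrac tm\bigr)\lo A(z)-\tfrac tm\,\hi C(z)+\lo g_B(z)-(r-t)s(z),&&\text{with } t=\lo t_B(z),\\
\hi D&=\bigl(1-\tfrac tm\bigr)\hi A(z)-\tfrac tm\,\lo C(z)+\hi g_B(z)-(r-t)s(z),&&\text{with } t=\hi t_B(z).
\end{align*}
The result must stay valid while $h-1$ more entries arrive. So we move the deviation towards zero by $h-1$, and we enlarge the margins accordingly. For a split $t$ and a deviation $\hat d$, define
\[
\begin{split}
V(t,z,\hat d)=\Psi\bigl(t,\ m-t+h-1,\ &\hi N_{(0,m]}(z)+h-1,\\
&m-\lo N_{(0,m]}(z)+h-1,\ m;\ \hat d\,\bigr).
\end{split}
\]
The search is given in Algorithm~\ref{alg:search}, and the complete update in Algorithm~\ref{alg:update}.

\begin{algorithm}[t]
\caption{\textsc{Search}$(h)$, returns a triple $(t,z,v)$ that stays valid for $h$ steps.}
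\label{alg:search}
compute $Z$;\quad $T\leftarrow\{(1,x_1,0)\}$\;
\ForEach{$z\in Z$}{
 evaluate all stored functions at $z$, and the prefix and suffix sums of the counts\;
 \ForEach{bucket $B$}{
  compute $\lo D$ and $\hi D$\;
  \lIf{$\lo D>h-1$}{add $\bigl(\lo t_B(z),\,z,\,V(\lo t_B(z),z,\lo D-h+1)\bigr)$ to $T$}
  \lIf{$\hi D<1-h$}{add $\bigl(\hi t_B(z),\,z,\,V(\hi t_B(z),z,\hi D+h-1)\bigr)$ to $T$}
 }
 keep in $T$ only a triple with the largest $v$\;
}
\Return the triple in $T$\;
\end{algorithm}

\begin{algorithm}[t]
\caption{\textsc{Update}$(x_n)$, processes one entry.}
\label{alg:update}
add the bucket $\{n\}$, and \textsc{Merge} while two buckets form an admissible block\;
\lIf{$n$ is a power of two}{compute the next baseline}
\lForEach{power of two $h\ge1$ that divides $n$}{$R_h\leftarrow\textsc{Search}(h)$}
\Return the stored triple $R_h$ with the largest $v$\;
\end{algorithm}

We first show that the reported value is never too large.

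\begin{proposition}\label{prop:sound}
If \textsc{Search}$(h)$ forms a triple $(t,z,v)$ at time $m$, then $v\le q_n(t,z)$ for all $n\ge2$ with $m\le n<m+h$.
\end{proposition}

\begin{proof}
This is clear for the initial triple. By Eq.~\ref{eq:decomp} and Propositions~\ref{prop:counts} and~\ref{prop:env}, we have $\lo D\le D_m(\lo t_B(z),z)$ and $\hi D\ge D_m(\hi t_B(z),z)$. By Eq.~\ref{eq:basic}, the deviation $\hat d$ passed to $V$ has the sign of $D_n(t,z)$, and $0<|\hat d|\le|D_n(t,z)|$. The margins in $V$ are at least the true margins at time $n$, and $m\le n$. So each expected count in $V$ is at least the true one. Hence $V$ is well defined, and the claim follows from Eq.~\ref{eq:psi} and Lemma~\ref{lem:phi}(a).\qed
\end{proof}

Next we show that one of the searches has nearly found the optimum. The constants hidden in the proof are absolute.

\begin{proposition}\label{prop:approx}
Assume that $(t^*,z^*)$ is optimal at time $n$ and that $1\le N_n(z^*)\le n/2$. Then \textsc{Update} reports a value $v\ge\bigl(1-\OO(\delta\log\tfrac1\delta)\bigr)\OPT_n$.
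\end{proposition}

\begin{proof}
Let $u$, $w$, $e$ and $d$ be as in Proposition~\ref{prop:opt}. Write $\mu=u/n$ and $D(i)=D_n(i,z^*)$, so that $N_i(z^*)=i\mu+D(i)$ and $e=w\mu$. Both $e$ and $d$ are $\OO(d^2)$. We write $a\approx b$ when $|a-b|=\OO(\delta d)$.

\smallskip
\emph{The period and the bucket.}
Let $h$ be the largest power of two with $h\le\max(1,\delta d)$. Let $m$ be the largest multiple of $h$ with $m\le n$. Using Eq.~\ref{eq:basic},
\begin{equation}\label{eq:delay}
n-m\le h-1\le\delta d\le\delta\min(w,u)\quad\text{and}\quad\rho\le2\delta/d .
\end{equation}
In particular $m>t^*$ and $m\ge(1-\delta)n$. The current $R_h$ was computed at time $m$, and from now on the summary is the one at that time.

Let $B=(l,r]$ be the bucket containing $t^*$. Either $|B|=1$ or $|B|\le\delta w$. In both cases $|B|\le w$, and any two indices of $B$ differ by at most $\delta w$. By Eq.~\ref{eq:others},
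\begin{equation}\label{eq:inB}
|D(i)|\le16d\quad\text{for } l\le i\le r .
\end{equation}

\emph{The threshold.}
Since $u\ge1$, some lower count is positive at $z^*$, while it is zero below all entries. So $Z$ has an element that is at most $z^*$. Let $z$ be the largest such element. By the definition of $Z$,
\begin{equation}\label{eq:ladder}
(1-\rho)F(z^*)\le F(z)\le F(z^*)
\end{equation}
for every stored function $F$, and hence for nonnegative combinations of them.

We will use the following rule. Let $F$ be such a combination, and let $y\ge0$ satisfy $\dist(F(z^*),y)\le2\delta$. Then
\begin{equation}\label{eq:rule}
0\le\alpha\le1\ \text{ and }\ \alpha y=\OO(d^2)\quad\text{imply}\quad\alpha F(z)\approx\alpha F(z^*)\approx\alpha y .
\end{equation}
Indeed, $\alpha|F(z^*)-y|\le4\delta\sqrt{\alpha y}+4\delta^2=\OO(\delta d)$. Passing from $z^*$ to $z$ loses at most $\rho\,\alpha F(z^*)=\OO(\rho d^2)$, which is $\OO(\delta d)$ by Eq.~\ref{eq:delay}. We now estimate the terms of $\lo D$ and $\hi D$ for this $B$ and $z$.

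\smallskip
\emph{The baseline.}
We claim that
\begin{equation}\label{eq:base}
(r-i)s(z)\approx(r-i)s(z^*)\approx(r-i)\mu\quad\text{for every } i\in B .
\end{equation}
If $|B|=1$, then all three terms are zero. Otherwise $B$ lies in an epoch $(p,2p]$, and $w\le t^*\le2p$. Since $w(p)\le p$, Eq.~\ref{eq:others} gives $(w/p)|D(p)|\le16d$. Therefore $(w/p)N_p(z^*)=w\mu+\OO(d)$. Apply Eq.~\ref{eq:rule} with $F=ps$, $y=N_p(z^*)$ and $\alpha=w/(2p)$. It shows that $w\,s(z)$ and $w\,s(z^*)$ are both $w\mu+\OO(d)$. The claim follows because $r-i\le\delta w$.

\smallskip
\emph{The envelopes.}
By Eq.~\ref{eq:base}, every $i\in B$ satisfies
\[
f_B(i,z^*)\approx|B|\mu+D(i)-D(l).
\]
The right side is $\OO(d^2)$ by Eq.~\ref{eq:inB} and $|B|\mu\le e$. Proposition~\ref{prop:env} and Eq.~\ref{eq:rule} with $\alpha=1$ give
\begin{equation}\label{eq:envs}
\begin{split}
\lo g_B(z)&\approx|B|\mu-D(l)+\max_{i\in B}D(i),\\
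\hi g_B(z)&\approx|B|\mu-D(l)+\min_{i\in B}D(i).
\end{split}
\end{equation}

\emph{The counts.}
Let $t\in B$. Then $1-t/m\le2(n-t^*)/n$ and $t/m\le4t^*/n$. We also have $A(z^*)\le t^*\mu+d$ and
\[
C(z^*)\le(n-l)\mu-D(l)\le2(n-t^*)\mu+16d .
\]
As $t^*(n-t^*)/n\le w$, it follows that
\[
\bigl(1-\tfrac tm\bigr)A(z^*)\le2e+d\quad\text{and}\quad\tfrac tm\,C(z^*)\le8e+16d .
\]
Both are $\OO(d^2)$, so Eq.~\ref{eq:rule} applies. Up to $\OO(\delta d)$, the first two terms of $\lo D$, and also those of $\hi D$, add up to
\begin{equation}\label{eq:cnts}
\begin{split}
\bigl(1-\tfrac tm\bigr)A(z^*)-\tfrac tm\,C(z^*)&=(l-t)\mu+D(l)-\tfrac tm D(m)\\
&\approx(l-t)\mu+D(l).
\end{split}
\end{equation}
Here we used $|D(m)|\le n-m\le\delta d$.

\smallskip
\emph{The value.}
When we combine Eqs.~\ref{eq:base}--\ref{eq:cnts}, the terms with $\mu$ and $D(l)$ cancel. We obtain
\[
\lo D\approx\max_{i\in B}D(i)\quad\text{and}\quad\hi D\approx\min_{i\in B}D(i).
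\]
Since $t^*\in B$ and $h-1\le\delta d$, the search evaluates $V(t,z,\hat d)$ for some $t\in B$ and some $\hat d$ that has the sign of $D(t^*)$ and satisfies $|\hat d|\ge(1-\OO(\delta))d$.

It remains to compare the margins. By Eqs.~\ref{eq:delay} and~\ref{eq:ladder}, Proposition~\ref{prop:counts}, and $1\le u\le n-u$,
\begin{align*}
t&\le(1+\delta)t^*,\\
m-t+h-1&\le(1+2\delta)(n-t^*),\\
\hi N_{(0,m]}(z)+h-1&\le(\sqrt u+\delta)^2+\delta u\le(1+4\delta)u,\\
m-\lo N_{(0,m]}(z)+h-1&\le m-N_m(z^*)+(\rho+3\delta)u\le(1+4\delta)(n-u).
\end{align*}
Recall also that $m\ge(1-\delta)n$. Thus, for some $\theta=1-\OO(\delta)$, we have $|\hat d|\ge\theta d$, and each expected count in $V$ is at most $1/\theta$ times the corresponding one of $(t^*,z^*)$. Let $H(e',d')$ be one of the four terms of $\OPT_n$ in Eq.~\ref{eq:psi}. By Lemma~\ref{lem:phi}(a) and~(c), the corresponding term of $V$ is at least
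\[
H(e'/\theta,\theta d')\ge e'\varphi(\theta^2d'/e')\ge\bigl(1-\OO(\delta\log\tfrac1\delta)\bigr)H(e',d').
\]
Summing the four terms proves the proposition.\qed
\end{proof}

We can now put the pieces together.

\begin{proof}[of Theorem~\ref{thm:main}]
By Proposition~\ref{prop:sound}, both copies of the algorithm report $v\le q_n(t,z)$. If $\OPT_n=0$, nothing more is needed. Otherwise Proposition~\ref{prop:approx} applies to one of the copies, and the choice of $\delta$ gives $v\ge(1-\epsilon)\OPT_n$. The space bound follows from Proposition~\ref{prop:cost}, since $Z$ consists of stored breakpoints.

Let $b=\OO(\delta^{-1}\log n)$ be the number of stored functions. Their values are integers or multiples of $1/p$ for some $p\le n$, so the positive values lie in $[1/n,n]$. Each function therefore contributes $\OO(\rho^{-1}\log n)$ thresholds, which are found by binary search. Hence $|Z|=\OO(b\,h\,\delta^{-2}\log n)$. One threshold is processed in $\OO(b\log n)$ time. Since \textsc{Search}$(h)$ runs once every $h$ steps, it costs $\OO(b^2\delta^{-2}\log^2n)$ per entry, whatever $h$ is. The $\OO(\log n)$ periods together cost $\OO(\delta^{-4}\log^5n)$.

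If $K$ is constant, then all arrays and $Z$ have constant size. A merge takes constant time, and a search or a baseline takes $\OO(b)$ time. On average there are at most one merge and two searches per entry.\qed
\end{proof}

The summary does not depend on the score, so it can serve other statistics too. The square of the CUSUM Kolmogorov--Smirnov statistic~\cite{padilla} is the maximum over $t$ and $z$ of
\[
q^{\mathrm{KS}}_n(t,z)=\frac{t(n-t)}{n}\Bigl(\frac{N_t(z)}{t}-\frac{N_{(t,n]}(z)}{n-t}\Bigr)^2=\frac{n\,D_n(t,z)^2}{t(n-t)} .
\]

\begin{corollary}
Theorem~\ref{thm:main} holds with $q^{\mathrm{KS}}$ in place of $q$.
\end{corollary}

\begin{proof}
We first check the conclusions of Proposition~\ref{prop:opt}. The score lies between $D^2/w(t)$ and $2D^2/w(t)$. Optimality of $t^*$ thus gives $D_n(t,z)^2\le2d^2w(t)/w$, which implies Eq.~\ref{eq:others}. Taking $t=t_0$ gives $1/16\le2d^2\cdot(3/4)/e$, that is, $e\le24d^2$. The bound $d\ge1/120$ follows as before.

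Now use $V(t,z,\hat d)=m\hat d^2/\bigl(t(m-t+h-1)\bigr)$. The bounds on $\hat d$ and on the margins in Propositions~\ref{prop:sound} and~\ref{prop:approx} are unchanged. They give $v\le q^{\mathrm{KS}}_n(t,z)$ and an approximation factor of $1-\OO(\delta)$.\qed
\end{proof}

\section{Bounding the space from below}\label{sec:lower}

In this section we show that the square root cannot be avoided, even if we only want to raise an alarm and tolerate a large gap.

We use the following result of Bar-Yossef et al.~\cite{bjks}. Let $\kappa\ge2$. Alice and Bob hold vectors $a,b\in\{0,\ldots,\kappa\}^k$, and they must distinguish $\|a-b\|_\infty\le1$ from $\|a-b\|_\infty\ge\kappa$. Every randomized protocol with error at most $1/3$ communicates $\Omega(k/\kappa^2)$ bits.

\begin{theorem}\label{thm:lower}
Fix $\gamma>1$. Let $n$ be a power of two, let $K\ge2$, and assume that $\sigma$ and $n/\sigma$ exceed suitable constants. Consider streams over $\{1,\ldots,K\}$. A randomized one-pass algorithm that distinguishes
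\[
\OPT_m\le\sigma\ \text{ for all } m\le n\qquad\text{from}\qquad\OPT_n\ge\gamma\sigma
\]
with probability $2/3$ needs $\Omega(\min(K,\sqrt{n/\sigma}))$ bits. In particular, approximating $\OPT_n$ within any constant factor needs $\Omega(\min(K,\sqrt n))$ bits. The same holds for $q^{\mathrm{KS}}$.
\end{theorem}

\begin{proof}
Alice and Bob will encode their vectors in the quantiles of the two halves of the stream. We must order the entries so evenly that no other split has a large score.

Write $n=2M$ and $\sigma=c_0\sigma'$, where $\sigma'\ge1$ and the absolute constant $c_0$ is chosen below. Let $\kappa\ge2$ be a constant integer, and set
\[
\lambda=\lceil\sqrt{\sigma'M}\rceil,\qquad k=\min\bigl(K-1,\lfloor M/(4\kappa\lambda)\rfloor\bigr).
\]
Given $a\in\{0,\ldots,\kappa\}^k$, define the cut points
\[
c_j(a)=\frac14+\frac j{4k}+\frac{a_j\lambda}M,\qquad j=1,\ldots,k .
\]
They are nondecreasing in $j$ and lie in $[1/4,3/4]$.

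Let $y_1,\ldots,y_M$ be the van der Corput sequence, that is, $My_i$ is obtained by reversing the $\log_2M$ bits of $i-1$. The $i$th entry of Alice is the smallest $j$ with $y_i<c_j(a)$, or $k+1$ if there is none. So this entry is at most $j$ exactly when $y_i<c_j(a)$. Alice runs the algorithm on her $M$ entries and sends its memory to Bob. He continues with $M$ entries built from $b$ in the same way. Only the thresholds $1,\ldots,k$ matter.

Assume that $\|a-b\|_\infty\le1$. A block of length $2^i\le M$ has exactly one $y$-value in each dyadic subinterval of $[0,1)$ of length $2^{-i}$. So the number of its $y$-values below a cut point $c$ is within $1$ of $2^ic$. An index interval $I$ of length $w$ is a union of $\OO(\log 2w)$ such blocks. Hence
\[
N_I(j)=w\,c_j(a)+\OO(w\lambda/M+\log2w).
\]
Fix a time $m\le n$ and a split $t$ whose shorter side has length $w$. Applying the estimate to that side and to $(0,m]$ gives $|D_m(t,j)|=\OO(w\lambda/M+\log2w)$. If $m$ is bounded by a constant, then so is the score. Otherwise $1/8\le N_m(j)/m\le7/8$, because all cut points lie in $[1/4,3/4]$. The smallest expected count is then at least $w/8$, and Eq.~\ref{eq:sandwich} gives
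\[
q_m(t,j)\le32D_m(t,j)^2/w=\OO(\lambda^2/M+1)=\OO(\sigma').
\]
The same bound holds for $q^{\mathrm{KS}}$. The hidden constant does not depend on $\kappa$, and we take it as $c_0$.

Assume now that $|a_j-b_j|\ge\kappa$ for some $j$. The halves contain $\lceil Mc_j(a)\rceil$ and $\lceil Mc_j(b)\rceil$ entries that are at most $j$. So $D=D_n(M,j)$ satisfies $|D|\ge\kappa\lambda/2$. All expected counts are at most $M$. By Lemma~\ref{lem:phi}(b), the two cells that deviate by $-|D|$ give
\[
q_n(M,j)\ge D^2/M\ge\kappa^2\sigma'/4 .
\]
Also $q^{\mathrm{KS}}_n(M,j)=2D^2/M$. If $\kappa^2\ge4\gamma c_0$, then Bob can tell the two cases apart. The memory must therefore have $\Omega(k/\kappa^2)$ bits.\qed
\end{proof}

The approximation in Theorem~\ref{thm:main} is also necessary for sublinear space.

\begin{proposition}\label{prop:exact}
A randomized one-pass algorithm that computes $\OPT_n$ exactly with probability $2/3$ needs $\Omega(n)$ bits.
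\end{proposition}

\begin{proof}
In the index problem Alice holds bits $b_1,\ldots,b_k$, and Bob holds $j$ and must output $b_j$. Its randomized one-way communication complexity is $\Omega(k)$~\cite{knr}. Let $M=10k$ and $n=2M$. Alice feeds the increasing entries $x_i=3i-2b_i$ for $i\le k$. Bob appends $M-k$ copies of $3k+1$, followed by $M$ copies of $3j-1$.

The score divided by $n$ is the mutual information of the table, which is at most the entropy of either margin. So a pair with $u\le k$ or $t\le k$ has score less than $n/5$. This covers all $z<3j-1$. The thresholds $z\ge3k+1$ have score zero.

Every other threshold gives the binary sequence $1^a0^{M-a}1^M$ with $j-1+b_j\le a\le k$, and $z=3j-1$ gives $a=j-1+b_j$. The score is convex in $t$ along a run of equal symbols, so only $t=a$ and $t=M$ matter. The former was covered above. The latter has score $\psi(a)=\ell(a,M-a)-\ell(M+a,M-a)$. We have $\psi'(a)=\log(a/(M+a))<0$ and $\psi(k)>n/2$. Hence $\OPT_n=\psi(j-1+b_j)$, which reveals $b_j$.\qed
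\end{proof}

\section{Related work}\label{sec:related}

The closest work is that of Tatti~\cite{tatti}. From it we take the binary score, the goal of a multiplicative guarantee on every stream, and the idea of testing a geometric ladder of candidates. His algorithm keeps the vertices of the convex hull of the cumulative counts. The same vertices underlie the exact parametric detectors of Romano et al.~\cite{focus} and Ward et al.~\cite{ward}, whose bounds hold in expectation or empirically. We do not use them, since each threshold has its own hull.

Scoring a change by the Bernoulli likelihood at a threshold is a known idea. Einmahl and McKeague~\cite{einmahl} and Zou et al.~\cite{zou} integrate this score over the thresholds in an offline setting. The nearest online method is NP-FOCuS~\cite{npfocus}. It fixes $M$ quantiles from a training period, runs a binary detector for each, and monitors their maximum and their sum, at an expected cost of $\OO(M\log n)$ per entry. Its authors report that a small $M$ works well in practice. A fixed grid cannot approximate $\OPT_n$, however, because it does not see mass moving between two adjacent grid values.

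Ross and Adams~\cite{ross} maximize the Kolmogorov--Smirnov statistic over all splits, at a cost that grows with the stream. Logarithmic update times are known for two windows of fixed lengths~\cite{kifer,reis}. Lall~\cite{lall} applies quantile summaries to the Kolmogorov--Smirnov test for given samples, where a precision of order $n^{-1/2}$ already leads to roughly $\sqrt n$ space. Compression to about $\sqrt n$ points also speeds up offline kernel two-sample tests~\cite{ctt}. In these window and two-sample results the split is given. Lebeda and T\v{e}tek~\cite{lebeda} test an i.i.d.\ stream against a known distribution in polylogarithmic space. They do not approximate the statistic on every stream, so their result is consistent with Theorem~\ref{thm:lower}.

Moen~\cite{moen} tests a geometric grid of splits and proves delay bounds for random streams. He obtains logarithmic cost for tests based on sums, and he considers this unlikely for tests based on order statistics. For the two statistics studied here, our results confirm that logarithmic space is impossible in the worst case. They also show that approximation gives polylogarithmic time and sublinear space.

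Several of our tools are standard. The buckets are a two-sided version of exponential histograms~\cite{datar}, which Bifet and Gavald\`a~\cite{adwin} used for change detection. The counts form a merge-and-reduce quantile summary~\cite{munro} with extra accuracy in the tail, as in biased quantile summaries~\cite{zhang}. Rounding a monotone function inside a recursion is used for histograms by Guha et al.~\cite{guha}. What we add are the monotone envelopes, which cover the splits inside a bucket, and the periodic searches justified by Proposition~\ref{prop:opt}.

\section{Conclusions}\label{sec:concl}

We showed that the likelihood ratio for a change, maximized over all splits and all thresholds, can be approximated on every real-valued stream in polylogarithmic time per entry. For fixed $\epsilon$, the space complexity of this task is $\min(K,\sqrt n)$ up to logarithmic factors. The same holds for the CUSUM Kolmogorov--Smirnov statistic.

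Our results are theoretical, and we have not evaluated the algorithm experimentally. The time bound is amortized, and its exponents would have to be reduced before the method could compete with a small fixed grid at moderate $n$. We have also not determined the optimal dependence of the space on $\epsilon$.

The proof uses the order of the thresholds, and the fact that the statistic is a maximum over them. It does not cover statistics that sum over the thresholds, or multivariate streams binarized by orthants. These are natural next cases.

\begin{thebibliography}{22}

\bibitem{bjks}
Bar-Yossef, Z., Jayram, T.S., Kumar, R., Sivakumar, D.: An information statistics approach to data stream and communication complexity. J. Comput. Syst. Sci. 68(4), 702--732 (2004)

\bibitem{berk}
Berk, R.H., Jones, D.H.: Goodness-of-fit test statistics that dominate the Kolmogorov statistics. Z. Wahrsch. Verw. Gebiete 47, 47--59 (1979)

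\bibitem{adwin}
Bifet, A., Gavald\`a, R.: Learning from time-changing data with adaptive windowing. In: SDM, pp. 443--448 (2007)

\bibitem{datar}
Datar, M., Gionis, A., Indyk, P., Motwani, R.: Maintaining stream statistics over sliding windows. SIAM J. Comput. 31(6), 1794--1813 (2002)

\bibitem{ctt}
Domingo-Enrich, C., Dwivedi, R., Mackey, L.: Compress then test: Powerful kernel testing in near-linear time. In: AISTATS (2023)

\bibitem{einmahl}
Einmahl, J.H.J., McKeague, I.W.: Empirical likelihood based hypothesis testing. Bernoulli 9(2), 267--290 (2003)

\bibitem{guha}
Guha, S., Koudas, N., Shim, K.: Approximation and streaming algorithms for histogram construction problems. ACM Trans. Database Syst. 31(1), 396--438 (2006)

\bibitem{kifer}
Kifer, D., Ben-David, S., Gehrke, J.: Detecting change in data streams. In: VLDB, pp. 180--191 (2004)

\bibitem{knr}
Kremer, I., Nisan, N., Ron, D.: On randomized one-round communication complexity. Comput. Complexity 8(1), 21--49 (1999)

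\bibitem{lall}
Lall, A.: Data streaming algorithms for the Kolmogorov--Smirnov test. In: IEEE Int. Conf. on Big Data (2015)

\bibitem{lebeda}
Lebeda, C.J., T\v{e}tek, J.: Testing identity of distributions under Kolmogorov distance in polylogarithmic space. arXiv:2410.22123 (2024)

\bibitem{padilla}
Madrid Padilla, O.H., Yu, Y., Wang, D., Rinaldo, A.: Optimal nonparametric change point detection and localization. arXiv:1905.10019 (2019)

\bibitem{moen}
Moen, P.A.J.: A grid-based methodology for fast online changepoint detection. arXiv:2504.09573 (2025)

\bibitem{munro}
Munro, J.I., Paterson, M.S.: Selection and sorting with limited storage. Theor. Comput. Sci. 12(3), 315--323 (1980)

\bibitem{reis}
dos Reis, D.M., Flach, P., Matwin, S., Batista, G.: Fast unsupervised online drift detection using incremental Kolmogorov--Smirnov test. In: KDD (2016)

\bibitem{npfocus}
Romano, G., Eckley, I.A., Fearnhead, P.: A log-linear non-parametric online changepoint detection algorithm based on functional pruning. arXiv:2302.02718 (2023)

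\bibitem{focus}
Romano, G., Eckley, I.A., Fearnhead, P., Rigaill, G.: Fast online changepoint detection via functional pruning CUSUM statistics. J. Mach. Learn. Res. 24 (2023)

\bibitem{ross}
Ross, G.J., Adams, N.M.: Two nonparametric control charts for detecting arbitrary distribution changes. J. Qual. Technol. 44(2), 102--116 (2012)

\bibitem{tatti}
Tatti, N.: Fast likelihood-based change point detection. In: ECML PKDD (2019). arXiv:2301.08892

\bibitem{ward}
Ward, K., Romano, G., Eckley, I., Fearnhead, P.: A constant-per-iteration likelihood ratio test for online changepoint detection for exponential family models. arXiv:2302.04743 (2023)

\bibitem{zhang}
Zhang, Q., Wang, W.: An efficient algorithm for approximate biased quantile computation in data streams. In: CIKM (2007)

\bibitem{zou}
Zou, C., Yin, G., Feng, L., Wang, Z.: Nonparametric maximum likelihood approach to multiple change-point problems. Ann. Statist. 42(3), 970--1002 (2014)

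\end{thebibliography}

\appendix
\section{Proof of Lemma~\ref{lem:phi}}

\begin{proof}
(a) We have $\partial H/\partial e=\log(1+d/e)-d/e\le0$. Also $\partial H/\partial d=\log(1+d/e)$, which is strictly increasing in $d$ and vanishes at $d=0$.

(b) By Taylor's formula,
\[
\frac{\varphi(x)}{x^2}=\int_0^1\frac{1-y}{1+yx}\,dy .
\]
The right side is decreasing in $x$. It equals $1$ at $x=-1$, $1/2$ at $x=0$, and $2\log2-1>1/3$ at $x=1$. All three inequalities follow.

(c) We have
\[
\varphi(x)-\varphi((1-\gamma)x)=\int_{1-\gamma}^1x\log(1+yx)\,dy .
\]
Let $x\ge0$. Concavity of the logarithm gives $\varphi(x)=\int_0^x\log(1+y)\,dy\ge\frac x2\log(1+x)$. So the integrand is at most $2\varphi(x)$, and the integral is at most $2\gamma\varphi(x)$.

Let $x<0$. Since $1+yx=(1-|x|)+|x|(1-y)$, concavity gives $\log(1+yx)\ge|x|\log(1-y)$. Together with (b), this bounds the integrand by
\[
-x^2\log(1-y)\le-2\varphi(x)\log(1-y).
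\]
The integral is then at most $2\gamma(1+\log\frac1\gamma)\varphi(x)$.\qed
\end{proof}

\end{document}
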